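# The apparent band edge on the Bethe lattice: optimal bounds at weak disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In numerical computations the density of states of a disordered hopping model on the Bethe lattice seems to end well inside the spectrum. We determine how sharp this apparent edge is for weak, bounded, i.i.d. disorder, diagonal or off-diagonal, without assuming that it has a density. Let the degree be $k+1$ and scale the pure band to $[-2,2]$. There is an energy $E_*$, at an asymptotically explicit distance $\Delta$ below the true edge, near which the integrated density of states is that of an analytic square-root edge, up to an error $\exp[-k^{(\pi/2-o(1))/\sqrt\Delta}]$. If nearly maximal values of the disorder are not too rare, the constant $\pi/2$ is optimal. Under the same condition we find the tail between the two edges, at distances of order $\Delta$ from the true one. There the constant $\pi$ of the Lifshitz law is replaced by an angle between $\pi/2$ and $\pi$. For weak off-diagonal disorder it follows that the moments grow like $n^{-3/2}E_*^n$ up to exponentially large orders. At large degree, any fixed bounded disorder has an apparent edge with error $e^{-ck}$.

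## I. Introduction

Hopping models with random coefficients have been the standard description of a particle in a disordered medium since Anderson's paper [1]. Their simplest observable is the density of states, whose behavior at the boundary of the spectrum was understood by Lifshitz [2]. A state of almost extremal energy needs a large region in which the disorder is almost extremal, and the probability of such a region is exponentially small in its volume.

On the Bethe lattice the Green function obeys a closed recursion [3]. This has led to proofs of absolutely continuous spectrum at weak disorder [4–6], and of analyticity of the density of states for nearly Cauchy potentials [7]. Because volumes grow exponentially on a tree, the Lifshitz argument predicts a doubly exponential tail [8,9]. For degree $k+1$, in units where the pure band is $[-2,2]$, the prediction for the integrated density of states at a distance $\delta$ from the upper edge $E_+$ is

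$$1-N(E_+-\delta)\approx \exp\big[-k^{\pi/\sqrt\delta}\big].\tag{1}$$

Bapst and Semerjian [10] studied this law through the moments of the density of states. They proved the lower bound, supported an upper bound by a partly non-rigorous computation, and conjectured that the constant $\pi$ is exact. Hoecker-Escuti and Schumacher [11] established the exponent $1/2$ of $\delta$ for diagonal disorder. An and Pan [12] obtained the constant $\pi$ for site percolation of parameter $1/2$, in the language of lamplighter walks. All these results concern the limit $\delta\to0$ at fixed disorder.

A plot of the density of states shows something different. The curve drops to zero at an energy far from $E_+$, as if the spectrum ended there ([9, Fig. 1], [10, Fig. 1]). Miller and Derrida [13] found such an energy in a formal weak-disorder expansion: beyond it the density of states vanishes to all orders. Theirs is the earlier work closest to ours. Bapst and Semerjian point out that the location of this frontier is ambiguous, and that it becomes definite when $k\to\infty$. We know of no rigorous result on the size of the ambiguity.

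We show that at weak disorder the apparent edge is defined with doubly exponential precision, and we give a lower bound that matches the leading constant. The result also sets a limit to improvements of [10]. Neither (1) nor the conjectured asymptotics of the moments holds uniformly in the disorder. On the scale of the gap between the two edges, the constant $\pi$ has to be replaced by a smaller one, which we compute.

Section II contains the definitions and statements. In Sec. III we introduce a truncated recursion for the Green function and relate it to the true density of states. Sections IV and V give the lower and upper bounds at weak disorder and at large degree, respectively. Section VI lists some open questions. Three computations are left to the Appendices.

## II. Definitions and results

### A. The model

Let $\mathbb T_k$ be the infinite tree of degree $k+1\ge3$, and let

$$(H\varphi)(x)=\sum_{y\sim x}J_{xy}\varphi(y)+V_x\varphi(x).\tag{2}$$

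The $J_{xy}=J_{yx}$ and the $V_x$ are two independent families of bounded real i.i.d. variables, with $J$ not identically zero. The density of states $\rho$ is the averaged spectral measure of $H$ at a vertex $0$. We write

$$\bar N(E)=1-N(E)=\rho((E,\infty)),\qquad m(z)=\int\frac{d\rho(E)}{z-E}.$$

On a tree $\rho$ does not depend on the signs of the couplings, so we take $J\ge0$. We put $b=kJ^2$ and choose the origin and the unit of energy so that

$$\mathbb E[V]=0,\qquad \mathbb E[b]=1.$$

Let $V_+$ and $B$ be the essential suprema of $V$ and $b$. The top of the spectrum, and our measure of the strength of the disorder, are

$$E_+=V_++2\sqrt B,\qquad \lambda=V_++B-1.\tag{3}$$

Without disorder $\rho$ is the Kesten–McKay law, for which $\bar N(2-y)\sim A_ky^{3/2}$ as $y\downarrow0$, where

$$A_k=\frac{2\gamma_k}{3\pi},\qquad \gamma_k=\frac{k(k+1)}{(k-1)^2}.$$

We fix $W\ge2$ and always assume $|V|\le W$ and $B\le W$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $W$.

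By *weak disorder* we mean any sequence of models with $0<\lambda\to0$. The degree may vary along the sequence, and $o(1)$ refers to this limit. The lower bounds need one more assumption, similar to (D2) and (OD2) of [10]:

- **(R)** There are $v_0=V_+-o(\lambda)$ and $b_0=B-o(\lambda)$ such that $q=\mathbb P[V\ge v_0]\,\mathbb P[b\ge b_0]$ satisfies $\ln(1/q)\le k^{o(1/\sqrt\lambda)}$.

Examples of weak disorder satisfying (R) are a fixed bounded potential multiplied by a small constant, a fixed bounded potential with unit hopping and $k\to\infty$, and bond percolation with parameter tending to $1$.

### B. A heuristic picture

This subsection is not used in the proofs. Suppose that the typical medium acts like a pure one with band edge $E_+-\Delta$. Make the disorder maximal on a subtree of depth $T$, which has probability roughly $\exp[-k^T]$. A radial function $f_jk^{-j/2}$ then sees a square well on the half-line, of width $T$ and depth $\Delta$.

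At energy $E_+-\delta$ one has $f_j=\sin(j\sqrt\delta)$ in the well and $f_j\propto e^{-j\sqrt{\Delta-\delta}}$ outside. The two pieces match when

$$T=\theta/\sqrt\delta,\qquad \delta=\Delta\sin^2\theta,\qquad \pi/2\le\theta<\pi.$$

The law (1) is the limit $\theta\to\pi$. At the other end, a well on the half-line has no bound state at all unless $T\sqrt\Delta>\pi/2$. Crossing the apparent edge by any amount should therefore already have a doubly exponential cost.

### C. Bounds on the integrated density of states

**Theorem 1 (the apparent edge).** *At weak disorder there are an energy $E_*=E_+-\Delta$ and a function $A$, holomorphic and uniformly equal to $A_k+o(1)$ on the disc $|E-E_*|\le\lambda^{6/5}$, such that*

$$\sup_{E\ge E_*-\lambda^{6/5}}\Big|\bar N(E)-A(E)(E_*-E)_+^{3/2}\Big|\le\exp\Big[-k^{(\pi/2-o(1))/\sqrt\Delta}\Big].\tag{4}$$

*The subtracted term is read as zero for $E\ge E_*$. Further inside the band, $\bar N(E_*-y)\sim A_ky^{3/2}$ whenever $\lambda^{6/5}\le y\to0$. The gap is*

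$$\Delta=\mathbb E\left[\frac{V_+-V}{1+\frac{k}{k-1}(V_+-V)}\right]+\mathbb E\left[\frac{B-b}{1+\frac1{k-1}(B-b)}\right]+o(\lambda).\tag{5}$$

*In particular $c\lambda\le\Delta\le(1+o(1))\lambda$.*

**Theorem 2 (the tail, and optimality).** *Fix $\theta\in[\pi/2,\pi)$ and let $\delta=\Delta\sin^2\theta$. At weak disorder,*

$$\bar N(E_+-\delta)\le\exp\big[-k^{(\theta-o(1))/\sqrt\delta}\big].\tag{6}$$

*If (R) holds, then also*

$$\bar N(E_+-\delta)\ge\exp\big[-k^{(\theta+o(1))/\sqrt\delta}\big].\tag{7}$$

*Under (R) no other choice of edge improves on (4): for every real $E'$ and every function $A'\ge A_k/2$,*

$$\sup_{E\ge E'-\lambda^{6/5}}\Big|\bar N(E)-A'(E)(E'-E)_+^{3/2}\Big|\ge\exp\Big[-k^{(\pi/2+o(1))/\sqrt\Delta}\Big].\tag{8}$$

Fixed off-diagonal disorder does not become weak as the degree grows. This case, discussed at the end of [10], has its own statement.

**Theorem 3 (large degree).** *Suppose $|V|\le W/\sqrt k$ and $k\ge k_0(W)$. There are $E_*=2+O(k^{-1/2})$ and a function $A$, holomorphic with $|A-A_k|\le A_k/2$ on $|E-E_*|\le c$, such that*

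$$\big|\bar N(E)-A(E)(E_*-E)_+^{3/2}\big|\le e^{-ck}\qquad\text{for all }E\ge E_*-c.$$

*If the law of $b$ is fixed and $B>2$, the order $k$ of the exponent is optimal: $\bar N(2+c')\ge e^{-C'k}$ for large $k$, with $c',C'>0$ depending also on that law.*

The uniformly distributed couplings used in the figures of [10] have $B=3$.

### D. Moments and supports of closed walks

For off-diagonal disorder let $c_n=\int E^n\,d\rho(E)$, with $n$ even.

**Corollary 1.** *Consider weak disorder with $V=0$, and let $n\to\infty$ with $\sqrt\Delta\,\log_kn\to\tau\in[0,\infty)$. If $\tau<\pi/2$, then*

$$c_n\sim\gamma_k\sqrt{8/\pi}\;n^{-3/2}E_*^{\,n}.\tag{9}$$

*If $\tau>\pi/2$ and (R) holds, define $\theta\in(\pi/2,\pi)$ by $\theta/\sin\theta=\tau$. Then*

$$\frac1n\ln c_n=\ln E_+-(1+o(1))\frac{(\theta\ln k)^2}{2(\ln n)^2}.\tag{10}$$

The conjecture of [10], made at fixed disorder, is (10) with $\theta=\pi$. This value is approached only as $\tau\to\infty$. Below the threshold $\tau=\pi/2$ the moments are those of a pure band ending at $E_*$, prefactor included.

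Let $R_n$ be the number of distinct edges in a uniformly chosen closed walk of length $n$ from $0$. This is the size of the support in the terminology of [10]; see [14] for its typical value.

**Corollary 2.** *Fix $k\ge2$ and $x\in(0,1)$, and define $\theta\in(\pi/2,\pi)$ by $x=\sin^2\theta/(1-\theta\cot\theta)$. As $n\to\infty$ through even values,*

$$\ln\mathbb P\Big[R_n\le x\,\frac{k-1}{2k}\,n\Big]\sim-\frac{\theta^3}{\theta-\tan\theta}\;\frac{n(\ln k)^2}{2(\ln n)^2}.\tag{11}$$

This is an explicit counterpart, on the tree, of the "Swiss cheese" deviations of the Wiener sausage [15].

## III. A truncated recursion for the Green function

In this section we assume $B\le0.51\,k$, which holds in both regimes above. The usual recursion has two difficulties near the edge. Its mean is only marginally stable, and its denominator can come close to zero. We remove the first by using the mean as a parameter in place of the energy; fixing the mean is a standard device of the contraction method [16]. We remove the second by a truncation, which amounts to lowering the potential on a sparse set of vertices.

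### A. Solution at fixed mean

Let $\widetilde{\mathbb T}_k\subset\mathbb T_k$ be the $k$-ary tree rooted at $0$ that remains when one branch at $0$ is removed. A vertex $x\ne0$ has depth $|x|$ and parent $\bar x$, and $J_x,b_x$ refer to the edge $\bar xx$. If $X$ is a function of the disorder on $\widetilde{\mathbb T}_k$, then $X_x$ denotes the same function of the subtree rooted at $x$. It is independent of $b_x$. Label the children of $0$ by $1,\dots,k$ and define

$$\mathcal MX=\frac1k\sum_{i=1}^kb_iX_i,\qquad \mathcal KX=\mathcal MX-\mathbb E[X].\tag{12}$$

The operator $\mathcal K$ has norm at most $2$ on $L^1$. By independence its norm on $L^2$ is at most $\sqrt{B/k}\le0.72$. From now on $\|\cdot\|$ is the norm of complex $L^{5/3}$. The Riesz–Thorin theorem gives

$$\|\mathcal KX\|\le2^{1/5}\,0.72^{4/5}\|X\|\le0.89\,\|X\|.\tag{13}$$

The small parameter of this section is $\sigma=\|V\|+\|\mathcal K1\|$.

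Fix $0<a\le1/50$ and a smooth function $\chi:\mathbb R\to[1-2a,\infty)$ with $0\le\chi'\le1$ and $\chi(t)=t$ for $t\ge1-a$. For complex $u$ put

$$D(u)=\chi(\operatorname{Re}u)-\operatorname{Re}u\ge0,\qquad F(u)=\frac1{u+D(u)}.$$

Let $L=(1-2a)^{-2}\le1.09$. Then $|F|^2\le L$, the function $F$ is $L$-Lipschitz, and $0.89L\le0.98$. Hence for $|w-1|\le a/2$ the equation

$$u=w-V_0-\mathcal KF(u)\tag{14}$$

has a unique solution $u=u(w)$ in $L^{5/3}$, obtained by iteration from the constant $w$. It satisfies $\mathbb E[u]=w$ and $|u|\le C$. Like the iterates, it is invariant under automorphisms of the rooted tree.

Put $g=F(u)$ and $Z(w)=w+\mathbb E[g]$. Then (14) says that at every vertex

$$u_x=Z(w)-V_x-\sum_{y:\,\bar y=x}J_y^2\,g_y.\tag{15}$$

Where $D$ vanishes this is the recursion of [3] at energy $Z(w)$. We also define

$$\epsilon(w)=\mathbb P[\operatorname{Re}u<1-a],\qquad \Gamma(w)=\mathbb E\left[\frac1{u+D(u)-J_{k+1}^2g_{k+1}}\right],$$

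where $k+1$ labels the root of the removed branch. The last denominator has real part at least $0.96-0.51\cdot1.05>0.4$.

**Lemma 1.** *For $|w-1|\le a/2$,*

$$\|u-w\|\le C\sigma,\qquad Z(w)=w+\frac1w+O(\sigma),\qquad\Gamma(w)=\frac{kw}{kw^2-1}+O(\sigma),\tag{16}$$

$$Z(w)=Z(1)+\frac{(w-1)^2}{w}+O\big(\sigma|w-1|+\epsilon(w)^{3/5}+\epsilon(1)^{3/5}\big).\tag{17}$$

*Suppose that $r\le a/2$ and $\epsilon(w)\le\epsilon$ for $|w-1|\le r$. Let $\widetilde Z,\widetilde\Gamma$ be the Cauchy integrals of $Z,\Gamma$ over the circle $|w-1|=r$. Inside the circle they are holomorphic, real on the real axis, and within $C\epsilon^{1/10}$ of $Z,\Gamma$.*

*Proof.* Since $F(w)=1/w$, we have

$$u-w=-V_0-\mathcal K\big(F(u)-F(w)\big)-w^{-1}\mathcal K1.$$

This gives the first bound in (16). The other two follow by Lipschitz continuity, using $\|b-1\|/k=\|\mathbb E[\mathcal K1\,|\,b_1]\|\le\sigma$.

For (17), denote by $u',g'$ the solution at $w=1$. Put $h=u-u'-(w-1)$ and $e=g-g'-(1/w-1)$. Then

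$$e=-gg'\big(h+D(u)-D(u')\big)-(gg'-1/w)(w-1),\qquad h=-\mathcal Ke-(1/w-1)\mathcal K1.$$

Therefore $\|e\|\le0.98\|e\|+C(\sigma|w-1|+\epsilon(w)^{3/5}+\epsilon(1)^{3/5})$. The error term in (17) is $\mathbb E[e]$.

The last assertion is proved in Appendix A. ∎

### B. Comparison with the true operator

Define a function on $\widetilde{\mathbb T}_k$ by $\psi(0)=1$ and $\psi(x)=J_xg_x\psi(\bar x)$.

**Lemma 2.** *Let $\sigma\le\sigma_0(W)$. For each $w$ there is a real number $\mu=1-|w|^{-2}+O(\sigma)$ such that $\operatorname{Im}Z(w)=\mu\operatorname{Im}w$. If $\mu>0$, then $\mathbb E\sum_x|\psi(x)|^2\le1/\mu$.*

*Proof.* By (13) the linear equation $S=1+\mathcal K(|g|^2S)$ has a unique solution. It is real, with $\mathbb E[S]=1$, and (16) gives $\|S-1\|\le C\sigma$. Put $\mu=1-\mathbb E[|g|^2S]$, which has the stated size.

We have $\operatorname{Im}g=-|g|^2\operatorname{Im}u$. The imaginary part of (14) and uniqueness then give $\operatorname{Im}u=S\operatorname{Im}w$, and so $\operatorname{Im}Z=\mu\operatorname{Im}w$.

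Now let $\mu>0$. Since $S=\mu+\mathcal M(|g|^2S)$, the negative part of $S$ obeys

$$0\le S^-\le L\mathcal MS^-=L\big(\mathcal KS^-+\mathbb E[S^-]\big).$$

By (13), Hölder's inequality and Markov's inequality,

$$\|S^-\|\le C\,\mathbb E[S^-]\le C\|S^-\|\,\mathbb P[S<0]^{2/5}\le C\sigma^{2/3}\|S^-\|.$$

Thus $S\ge0$ when $\sigma$ is small. Iterating $S=\mu+\mathcal M(|g|^2S)$ now gives $S\ge\mu\sum_x|\psi(x)|^2$. Take expectations. ∎

**Lemma 3.** *Let $\sigma\le\sigma_0$.*

*(a) If $\operatorname{Im}w>0$ and $\eta=\operatorname{Im}Z(w)>0$, then $|m(Z(w))-\Gamma(w)|\le C\sqrt{k\epsilon(w)}\,\eta^{-3/2}$.*

*(b) If $w$ is real, then $\int(E-Z(w))_+\,d\rho(E)\le Ck\,\epsilon(w)$.*

*Proof.* Each vertex of $\mathbb T_k$ is the root of $k+1$ copies of $\widetilde{\mathbb T}_k$. Let $\Lambda$ be the set of vertices at which $\operatorname{Re}u<1-a$ for at least one of these copies. For each $x$ there is an automorphism of $\mathbb T_k$ exchanging $0$ and $x$. Hence, for bounded Borel $f$,

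$$\mathbb E\sum_{x\in\Lambda}|f(H)_{0x}|^2=\mathbb E\Big[\mathbf 1_\Lambda(0)\sum_x|f(H)_{x0}|^2\Big]\le(k+1)\,\epsilon(w)\sup|f|^2.\tag{18}$$

This is the mass-transport principle [17]. A sparse invariant set is used for a related purpose in [12].

(a) Root all of $\mathbb T_k$ at $0$. Let $\Psi(0)$ be the variable whose mean defines $\Gamma(w)$, and put $\Psi(x)=J_xg_x\Psi(\bar x)$. Since $\mu=\eta/\operatorname{Im}w\ge\eta$, Lemma 2 gives $\mathbb E\sum_x|\Psi(x)|^2\le C/\eta$.

Write $z=Z(w)$ and $D_x=D(u_x)$, so that $0\le D_x\le C\mathbf 1_\Lambda(x)$. By (15), $(z-H)\Psi=\delta_0-D\Psi$. Consequently

$$(z-H)^{-1}_{00}-\Psi(0)=\sum_x(z-H)^{-1}_{0x}D_x\Psi(x).$$

Take expectations, and apply the Cauchy–Schwarz inequality and (18).

(b) Now $g>0$. For $\varphi$ finitely supported in $\widetilde{\mathbb T}_k$, expanding the squares and using (15) gives

$$\langle\varphi,(Z(w)-H+D)\varphi\rangle=\frac{|\varphi(0)|^2}{g}+\sum_{x\ne0}\frac{|\varphi(x)-J_xg_x\varphi(\bar x)|^2}{g_x}.\tag{19}$$

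Every finite subset of $\mathbb T_k$ lies in some copy of $\widetilde{\mathbb T}_k$. Therefore $H-Z(w)\le C\mathbf 1_\Lambda$ as operators. Evaluate this on the vector $\mathbf 1_{(Z(w),\infty)}(H)\delta_0$ and use (18). ∎

### C. The square-root law

**Lemma 4.** *There is $\kappa_0(W)>0$ with the following property. Let $0<r\le a/2$ and $\epsilon>0$. Suppose that $\epsilon(w)\le\epsilon$ for $|w-1|\le r$, and that*

$$\kappa:=r+\sigma/r+k\epsilon^{1/50}/r^2\le\kappa_0.$$

*Let $E_*$ be the minimum of $\widetilde Z$ on $[1-r/2,1+r/2]$. Then $E_*=Z(1)+O(\kappa r^2)$. There is a holomorphic function $A=A_k+O(\kappa)$ on $|E-E_*|<r^2/4$ such that*

$$\big|\bar N(E)-A(E)(E_*-E)_+^{3/2}\big|\le Ck\,\epsilon^{1/50}\qquad\text{for }E\ge E_*-r^2/10.\tag{20}$$

*Neither $E_*$ nor $A$ depends on the choice of the bound $\epsilon$.*

*Proof.* By Lemma 1, on the unit disc,

$$f(\zeta):=r^{-2}\big(\widetilde Z(1+r\zeta)-Z(1)\big)=\zeta^2+O(\kappa).$$

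By Cauchy's estimates and Rouché's theorem, $f$ has exactly one critical point $\zeta_*$ in $|\zeta|\le0.9$. It is $O(\kappa)$, and it is real by symmetry. Hence $E_*=\widetilde Z(1+r\zeta_*)=Z(1)+O(\kappa r^2)$.

The maximum principle gives $(f(\zeta)-f(\zeta_*))/(\zeta-\zeta_*)^2=1+O(\kappa)$. So $f-f(\zeta_*)$ has a holomorphic square root equal to $\zeta+O(\kappa)$. Inverting it, we obtain a holomorphic map $w(s)=1+s+O(\kappa r)$ on $|s|<0.6r$, real on the real axis, with

$$\widetilde Z(w(s))=E_*+s^2.$$

Put $h(s)=\widetilde\Gamma(w(s))$. The derivative of $kw/(kw^2-1)$ at $1$ is $-\gamma_k$. By (16) and Cauchy's estimates, on $|s|\le r/2$,

$$w'(s)=1+O(\kappa),\qquad h'(s)=-\gamma_k+O(\kappa).$$

In particular $\operatorname{Im}s>0$ implies $\operatorname{Im}w(s)>0$.

The function $Q=(h(-s)-h(s))/(2\pi s)$ is even in $s$. It is therefore holomorphic in $E=E_*+s^2$, and it equals $\gamma_k/\pi+O(\kappa)$. Define

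$$\rho_*(E)=Q(E)(E_*-E)_+^{1/2},\qquad A(E)=\int_0^1\sqrt t\;Q\big(E_*+t(E-E_*)\big)\,dt.$$

Then $\rho_*(E)=-\pi^{-1}\operatorname{Im}h(\sqrt{E+i0-E_*})$, and $\bar N_*(E):=\int_E^\infty\rho_*=A(E)(E_*-E)_+^{3/2}$.

Let $\eta=\epsilon^{1/25}$, so that $\sqrt\eta\le\kappa r^2$. Take $z=E+i\eta$ with $|E-E_*|\le r^2/5$, and $s=\sqrt{z-E_*}$ in the first quadrant. Lemma 1 gives $|Z(w(s))-z|\le C\eta^{5/2}\le\eta/2$. So Lemma 3(a) applies at $w(s)$. Together with $|m'(z)|\le(\operatorname{Im}z)^{-2}$ it yields

$$|m(z)-h(s)|\le Ck\sqrt\eta.$$

Also $|s-\sqrt{E+i0-E_*}|\le\sqrt\eta$. Let $\rho_\eta$ be the convolution of $\rho$ with the Cauchy law of width $\eta$. Its density is $-\pi^{-1}\operatorname{Im}m(E+i\eta)$, which is thus within $Ck\sqrt\eta$ of $\rho_*(E)$ for $|E-E_*|\le r^2/5$.

The tail function $\bar N_\eta$ of $\rho_\eta$ satisfies, for every $E$,

$$\bar N_\eta(E+\sqrt\eta)-\sqrt\eta\le\bar N(E)\le\bar N_\eta(E-\sqrt\eta)+\sqrt\eta.$$

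Lemma 3(b) at $w(0)$ gives $\bar N(E_*+\sqrt\eta)\le Ck\epsilon/\sqrt\eta$, whence $\bar N_\eta(E_*+2\sqrt\eta)\le Ck\sqrt\eta$. Integrating the densities, we get $|\bar N_\eta-\bar N_*|\le Ck\sqrt\eta$ on $[E_*-r^2/5,\infty)$. Since $\bar N_*$ is $C$-Lipschitz there, the last display gives (20). ∎

### D. Trial functions

The lower bounds in [9,10] use functions that vanish outside a region of favorable disorder. We gain by continuing them into the surrounding medium with $\psi$.

**Lemma 5.** *Let $\sigma\le\sigma_0$, let $w$ be real with $\mu>0$, and put $E=Z(w)$. Let $v_0\in\mathbb R$, $b_0>0$ and $q=\mathbb P[V\ge v_0]\,\mathbb P[b\ge b_0]$. Take integers $T,\ell\ge1$ and numbers $f_0,\dots,f_T\in[0,1]$. With a suitable constant $C_0(W)$, put*

$$\alpha=\sum_{j<T}\Big[2\sqrt{b_0}\,f_jf_{j+1}-(E-v_0)f_j^2\Big]-\Big(w+C_0\,\epsilon(w)+\frac{C_0}{\mu\ell}\Big)f_T^2.\tag{21}$$

*Then $\bar N(E)\ge\alpha\,q^{2k^T}(Ck)^{-T-\ell}$.*

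*Proof.* We may assume $\alpha>0$. By Lemma 2 there is a deterministic $0\le n<\ell$ with $\mathbb E\sum_{|x|=n}\psi(x)^2\le1/(\mu\ell)$. Let $\hat\psi$ be the restriction of $\psi$ to depths at most $n$. By (19) and $D\ge0$,

$$\langle\hat\psi,(E-H)\hat\psi\rangle\le u+D(u)+\sum_{|x|=n+1}J_x^2g_x\psi(\bar x)^2.$$

The right side has mean at most $w+C_0\epsilon(w)+C_0/(\mu\ell)$.

Define $\varphi$ on $\widetilde{\mathbb T}_k$ by $\varphi(x)=f_{|x|}k^{-|x|/2}$ for $|x|<T$. On the subtree of each vertex of depth $T$, let $\varphi$ be $f_Tk^{-T/2}$ times the corresponding copy of $\hat\psi$. Extend it by zero to $\mathbb T_k$.

Let $\Omega$ be the event that $V_x\ge v_0$ for $|x|<T$ and $b_x\ge b_0$ for $1\le|x|\le T$. It has probability at least $q^{2k^T}$ and is independent of the disorder in those subtrees. Summing level by level gives

$$\mathbb E\big[\mathbf 1_\Omega\langle\varphi,(H-E)\varphi\rangle\big]\ge\alpha\,q^{2k^T}.$$

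On the other hand, with $\Pi=\mathbf 1_{(E,\infty)}(H)$,

$$\langle\varphi,(H-E)\varphi\rangle\le C\langle\varphi,\Pi\varphi\rangle\le C\langle\varphi,\varphi\rangle\sum_{|x|<T+\ell}\Pi_{xx}.$$

As $b$ and $g$ are bounded, $\langle\varphi,\varphi\rangle\le C^{T+\ell}$. The sum has at most $k^{T+\ell}$ terms, each of mean $\bar N(E)$. ∎

## IV. Proofs for weak disorder

Since $V$ and $b-1$ are centered, $\mathbb E|V|+\mathbb E|b-1|\le2\lambda$. Hence $\sigma\le C\lambda^{3/5}=o(\sqrt\lambda)$. This is the reason for working in $L^{5/3}$: for percolation the $L^2$ norm would be of order $\sqrt\lambda$.

### A. Construction of the edge

The next lemma bounds the probability that the truncation acts. If even maximal disorder cannot bring $u$ from a typical value to the cutoff in $T$ steps, then an average of $k^T$ independent variables must be atypical.

**Lemma 6.** *Let $|w-1|\le a/2$. Suppose that $y_0,\dots,y_T\ge1-a/2$ satisfy*

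$$y_0\le\operatorname{Re}w,\qquad y_{j+1}\le\operatorname{Re}Z(w)-V_+-B/y_j.$$

*Put $t=a(BL)^{-T}$. If $t\ge C\sigma$, then $\epsilon(w)\le\exp[-ct^2k^T]$.*

*Proof.* For $|x|\le T$ let $d_x=(y_{T-|x|}-\operatorname{Re}u_x)_+$. The function $1/\chi$ is nonincreasing and $L$-Lipschitz, so

$$\operatorname{Re}g_x\le\frac1{\chi(\operatorname{Re}u_x)}\le\frac1{y_{T-|x|}}+Ld_x.$$

By (15), $d_x$ is then at most $BL$ times the average of $d$ over the children of $x$. Iterating,

$$d_0\le(BL)^T\,k^{-T}\sum_{|x|=T}|u_x-w|.$$

If $\operatorname{Re}u<1-a$, then $d_0>a/2$, so the average of the $|u_x-w|$ exceeds $t/2$. These variables are independent and bounded by $C$. By (16) their mean is at most $t/4$. Hoeffding's inequality [18] concludes the proof. ∎

We first use the lemma crudely. Let $a\ge\sqrt\lambda$ be small and $|w-1|\le a/4$. Then $\sigma\le Ca^{6/5}$, and (16) shows that

$$\operatorname{Re}Z(w)-V_+-B/y\ge y-C_1a^{6/5}\qquad\text{for }|y-1|\le a/2.$$

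We can thus take $y_j=1-a/4-C_1ja^{6/5}$ and $T=\lfloor a^{-1/5}/(4C_1)\rfloor$. Since $BL\le e^{Ca}$, we have $t\ge ca$, and $\epsilon(w)\le\exp[-ca^2k^T]$. Uniformly in $k$, this gives

$$k\,\epsilon(w)^{1/50}\le a^{10}\qquad\text{for }\sqrt\lambda\le a\le a_0(W),\quad|w-1|\le a/4.\tag{22}$$

From now on we set

$$a=\sqrt{\lambda\ln(1/\lambda)},\qquad r=\lambda^{11/20}.$$

By (22), Lemma 4 applies with $\kappa=o(1)$. This defines $E_*$ and $A$, and gives $E_*=Z(1)+o(\lambda^{11/10})$. Appendix B evaluates $Z(1)$ and proves (5).

In the rest of this section constants may depend on the fixed angles. Let $\theta\in[\pi/2,\pi)$. By (17) and (22), for real or complex $w$,

$$w=1-\sqrt\Delta\cos\theta+o(\sqrt\lambda)\quad\Longrightarrow\quad Z(w)=E_+-\Delta\sin^2\theta+o(\lambda).\tag{23}$$

### B. Lower bound

Assume (R), with its $v_0$ and $b_0$. Fix $\theta<\theta_1<\theta_2<\pi$, and take $w=1-\sqrt\Delta\cos\theta_1$ and $E=Z(w)$. By (23), $E>E_+-\delta$ for small $\lambda$. By Lemma 2, $\mu\ge c\sqrt\lambda$.

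Define $\omega\in(0,\pi)$ by $E-v_0=2\sqrt{b_0}\cos\omega$. Then $\omega\sim\sqrt\Delta\sin\theta_1$ and $w=1-\omega\cot\theta_1+o(\omega)$. Apply Lemma 5 with

$$f_j=\sin((j+1)\omega),\qquad T+1=\lfloor\theta_2/\omega\rfloor,\qquad\ell=\lceil\lambda^{-2}\rceil.$$

The sum in (21) telescopes to $\sqrt{b_0}f_{T-1}f_T$. Moreover $f_{T-1}/f_T=1-\omega\cot\theta_2+o(\omega)$, and the terms containing $C_0$ are $o(\omega)$. Hence

$$\alpha=f_T^2\,\omega\,\big(\cot\theta_1-\cot\theta_2+o(1)\big)\ge c\sqrt\lambda.$$

It follows that

$$-\ln\bar N(E_+-\delta)\le2k^T\ln(1/q)+C\lambda^{-2}\ln k\le k^{(\theta_2/\sin\theta_1+o(1))/\sqrt\Delta}.$$

Letting $\theta_1,\theta_2\downarrow\theta$ proves (7).

### C. Upper bound

Let $w$ be as in (23). Define $\omega\in(0,\pi)$ now by $\operatorname{Re}Z(w)-V_+=2\sqrt B\cos\omega$. Then $\omega\sim\sqrt\Delta\sin\theta$ and $\operatorname{Re}w=1-\omega\cot\theta+o(\omega)$. Fix a small $\xi>0$ and put

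$$T=\Big\lfloor\frac{\theta-2\xi}\omega\Big\rfloor,\qquad y_j=\sqrt B\,\frac{\sin(\theta-\xi-(j+1)\omega)}{\sin(\theta-\xi-j\omega)}.$$

These numbers satisfy $y_{j+1}=2\sqrt B\cos\omega-B/y_j$. For $0\le j\le T$,

$$y_j=1-\omega\cot(\theta-\xi-j\omega)+O(\lambda).$$

The cotangent is decreasing, so $y_0<\operatorname{Re}w$. Since $a/\sqrt\lambda\to\infty$, we also have $y_j\ge1-a/2$. Finally,

$$(BL)^T\le\exp\big[C\sqrt{\ln(1/\lambda)}\big],$$

so $t=\lambda^{1/2+o(1)}\gg\sigma$. Lemma 6 gives $\epsilon(w)\le\exp[-\lambda^2k^T]$. As $\xi$ is arbitrary,

$$\epsilon(w)\le\exp\big[-k^{(\theta/\sin\theta-o(1))/\sqrt\Delta}\big].\tag{24}$$

A bound of this form is unchanged by taking a fixed positive power, or by multiplying by a fixed power of $k/\lambda$.

For $\theta=\pi/2$, (24) holds uniformly on $|w-1|\le r$, because $r=o(\sqrt\lambda)$. Inserting it in (20) proves (4), since $\lambda^{6/5}\le r^2/10$. It also proves (6) for $\theta=\pi/2$.

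For $\theta>\pi/2$, use the real $w$ attached to an angle $\theta_1\in(\pi/2,\theta)$. By (23), $E_+-\delta-Z(w)\ge c\lambda$. Lemma 3(b) gives $\bar N(E_+-\delta)\le Ck\epsilon(w)/\lambda$. Now (6) follows from (24) on letting $\theta_1\uparrow\theta$.

To prove (8), suppose first that $E'\le E_*+\lambda^{6/5}$. The error at $E'$ is $\bar N(E')$. This is bounded below by (7) for every fixed $\theta>\pi/2$, and we let $\theta\downarrow\pi/2$. If instead $E'>E_*+\lambda^{6/5}$, then by (4) the error at $E'-\lambda^{6/5}$ is at least $c\lambda^{9/5}$.

It remains to prove that $\bar N(E_*-y)\sim A_ky^{3/2}$ for $\lambda^{6/5}\le y\to0$. For $y\le r^2/10$ this follows from (20) and (22). For larger $y$, apply Lemma 4 and (22) with $\hat r=5\sqrt y$ and $\hat a=\max(4\hat r,a)$. Again $\kappa=o(1)$, and the error in (20) is $O(\hat a^{10})=o(y^{3/2})$. The two truncations agree on $\operatorname{Re}u\ge1-a$. By contraction in (14), their values of $Z(1)$ therefore differ by $O(\epsilon(1)^{3/5})=o(y)$. The two edges then differ by $o(y)$, which gives the claim. Theorems 1 and 2 are proved. ∎

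## V. Proofs for large degree

Take $a=1/50$. The $L^2$ bound on $\mathcal K$ gives $\sigma\le Ck^{-1/2}$. In (14) we have $|V_0|\le a/4$ for large $k$, and $\mathcal Kg$ is a centered average of $k$ bounded independent variables. Hoeffding's inequality gives

$$\epsilon(w)\le e^{-ck}\qquad\text{for }|w-1|\le a/2.\tag{25}$$

### A. Lower bound

Let the law of $b$ be fixed, with $B>2$. Choose $b_0\in(2,B)$ and $w\in(1,1+a/2]$ with $w^2+1<b_0$. As $k\to\infty$,

$$E=Z(w)\to w+1/w>2,\qquad\mu\to1-w^{-2}>0.$$

Apply Lemma 5 with $T=1$, $v_0=-W/\sqrt k$, a small constant $f_1>0$, and $f_0=\sqrt{b_0}f_1/(E-v_0)$. Then

$$\frac{\alpha}{f_1^2}\to\frac{b_0}{w+1/w}-w-\frac{C_0}{(1-w^{-2})\ell}.$$

This limit is positive for a large fixed $\ell$. Since $q=\mathbb P[b\ge b_0]$ is a positive constant, $\bar N(E)\ge e^{-C'k}$.

### B. Upper bound

Take $r$ to be a sufficiently small constant. By (25), Lemma 4 applies for large $k$ with $\kappa\le2r$, and the error in (20) is at most $e^{-ck}$. By Lemma 1, $\widetilde Z(w)=w+1/w+O(k^{-1/2})$, so its minimum is $E_*=2+O(k^{-1/2})$. Theorem 3 is proved. ∎

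## VI. Conclusions

At weak bounded disorder the density of states has two edges. The true one is governed by the Lifshitz mechanism. The apparent one behaves like the edge of a pure band down to a doubly exponentially small scale. Under (R) that scale is set by the smallest region of favorable disorder that binds a state. Its depth is half of what (1) would give at the same energy.

Our estimates need $\lambda$ small or $k$ large, with thresholds that we have not made explicit. They do not cover the example with $k=3$ in Fig. 1 of [10]. They also concern the integrated density of states only. For a smooth potential it would be interesting to find the shape of the density itself inside the window where the square root is rounded.

Another question concerns the extreme eigenvalues on random regular graphs, raised in [10]. For weak disorder with symmetrically distributed couplings, Theorem 1 suggests that the largest eigenvalue stays close to $E_*$ until the number of vertices reaches about $\exp[k^{\pi/(2\sqrt\Delta)}]$. A proof would have to control the cycles of the graph, which we have not done.

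## Appendix A: Approximation by holomorphic functions

We prove the last assertion of Lemma 1. Let $u^{(0)}=w$ and $u^{(n+1)}=w-V_0-\mathcal KF(u^{(n)})$. Each iterate is a smooth function of $w$, with first derivatives bounded uniformly in the disorder. For a derivative $\nabla$ in any unit real direction,

$$\|\nabla u^{(n+1)}\|_{L^2}\le1+0.72L\,\|\nabla u^{(n)}\|_{L^2},$$

so these norms are bounded by a constant. The chain rule reads

$$\bar\partial\,[F(u^{(n)})]=F_u(u^{(n)})\,\bar\partial u^{(n)}+F_{\bar u}(u^{(n)})\,\overline{\partial u^{(n)}}.$$

Here $|F_u|+|F_{\bar u}|\le L$, and $F_{\bar u}$ vanishes on $\operatorname{Re}u\ge1-a$. Hölder's inequality with $\frac35=\frac12+\frac1{10}$ gives

$$\|\bar\partial u^{(n+1)}\|\le0.98\,\|\bar\partial u^{(n)}\|+C\|F_{\bar u}(u^{(n)})\|_{L^{10}}.$$

As $F_{\bar u}$ is bounded and continuous, the last norm tends to $\|F_{\bar u}(u)\|_{L^{10}}\le L\epsilon^{1/10}$. Therefore $\limsup_n\|\bar\partial u^{(n)}\|\le C\epsilon^{1/10}$. The same bound holds for $\bar\partial$ of $F(u^{(n)})$ and of its reciprocal, which is bounded.

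Define $Z_n,\Gamma_n$ from $u^{(n)}$ as $Z,\Gamma$ were defined from $u$. They converge uniformly to $Z,\Gamma$. Their $\bar\partial$ derivatives are uniformly bounded, and have pointwise upper limit at most $C\epsilon^{1/10}$ in modulus. By the Cauchy–Pompeiu formula, $Z_n(w)$ differs from its Cauchy integral by at most

$$\frac1\pi\int_{|\zeta-1|<r}\frac{|\bar\partial Z_n(\zeta)|}{|\zeta-w|}\,d^2\zeta.$$

The kernel is integrable, so letting $n\to\infty$ gives $|Z-\widetilde Z|\le C\epsilon^{1/10}$. The argument for $\Gamma$ is identical. Finally $u(\bar w)=\overline{u(w)}$ by uniqueness, so both Cauchy integrals are real on the real axis.

## Appendix B: The position of the apparent edge

We take $w=1$ in the setting of Sec. IV A. Define

$$\Phi(t)=\frac t{1+\frac k{k-1}t},\qquad\phi(t)=k\,\Phi(t/k)=\frac t{1+\frac1{k-1}t}.$$

These functions are chosen because $\phi(1-1/u)=\Phi(u-1)$.

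Both vanish at $0$ and have bounded first and second derivatives on $[-1/5,\infty)$, uniformly in $k$. On that range $|\Phi(s+t)-\Phi(s)-\Phi(t)|\le C|st|$, and likewise for $\phi$. So for independent $X_j$ all of whose subsums lie in that range,

$$\mathbb E\,\Phi\Big(\sum_jX_j\Big)=\sum_j\mathbb E\,\Phi(X_j)+O\Big(\big(\textstyle\sum_j\mathbb E|X_j|\big)^2\Big).$$

Apply this to the decomposition

$$u-1=(Z(1)-2)-V_0+\sum_{i=1}^k\frac{1-b_ig_i}k.$$

The range condition holds for small $\lambda$ because $0<g\le1.05$. By (16) the absolute means add up to $O(\lambda^{3/5})$. Thus

$$\mathbb E\,\Phi(u-1)=Z(1)-2+\mathbb E\,\Phi(-V)+\mathbb E\,\phi(1-b_1g_1)+O(\lambda^{6/5}).$$

Write $1-bg=(1-b)+(1-g)-(1-b)(1-g)$. Since $b_1$ and $g_1$ are independent,

$$\mathbb E\,\phi(1-b_1g_1)=\mathbb E\,\phi(1-b)+\mathbb E\,\phi(1-g)+O(\lambda^{6/5}).$$

Now $\phi(1-g)=\Phi(u-1)$ outside an event of probability $\epsilon(1)$, which is negligible by (22). The unknown expectations cancel, leaving

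$$Z(1)=2-\mathbb E\,\Phi(-V)-\mathbb E\,\phi(1-b)+O(\lambda^{6/5}).$$

Shifting the two arguments by $V_+$ and $B-1$ increases the sum of the two expectations by $\lambda+O(\lambda^2)$. Since $E_+=2+\lambda+O(\lambda^2)$, we obtain

$$E_+-Z(1)=\mathbb E\,\Phi(V_+-V)+\mathbb E\,\phi(B-b)+O(\lambda^{6/5}).$$

This proves (5). The bounds on $\Delta$ follow because the denominators in (5) lie between $1$ and $C$.

## Appendix C: From the integrated density of states to moments and supports

*Proof of Corollary 1.* When $V=0$ the measure $\rho$ is symmetric, so

$$c_n=2n\int_0^{E_+}E^{n-1}\bar N(E)\,dE.$$

Let $\tau<\pi/2$, and call $\epsilon_*$ the right side of (4). Then $\ln(1/\epsilon_*)/n\to\infty$. An additive error $\epsilon_*$ in $\bar N$ contributes at most $2E_+^n\epsilon_*$ to $c_n$, which is negligible.

By Theorem 1, up to such an error, $\bar N(E_*-y)$ vanishes for $y\le0$, is at most $Cy^{3/2}$ for all $y>0$, and is asymptotic to $A_ky^{3/2}$ as $y\to0$. Substitute $E=E_*e^{-t/n}$. Dominated convergence gives

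$$c_n\sim2A_kE_*^n\Big(\frac2n\Big)^{3/2}\int_0^\infty t^{3/2}e^{-t}\,dt,$$

which is (9).

Let now $\tau>\pi/2$. Fix $\pi/2<\theta_1<\theta<\theta_2<\pi$ and put $E_i=E_+-\Delta\sin^2\theta_i$. Then

$$E_1^n\,\bar N(E_1)\le c_n\le E_2^n+2E_+^n\,\bar N(E_2).$$

The function $\theta/\sin\theta$ is increasing. So Theorem 2 gives $\bar N(E_1)\ge\exp[-n^{1-c}]$ and $\bar N(E_2)\le\exp[-n^{1+c}]$, with $c>0$ depending on the angles. Also $n^{1-c}=o(n\Delta)$. Letting $\theta_1,\theta_2\to\theta$, we find

$$\frac1n\ln c_n=\ln E_+-\frac\Delta2\big(\sin^2\theta+o(1)\big).$$

Since $\Delta\sin^2\theta\sim\theta^2/(\log_kn)^2$, this is (10). ∎

*Proof of Corollary 2.* Put

$$X_n=\frac{2kR_n}{(k-1)n},\qquad\nu_n=\frac n{2(\log_kn)^2}.$$

For fixed $s>\pi^2/4$, consider bond percolation with parameter $p=\exp[-\frac k{k-1}s/(\log_kn)^2]$. In our normalization $V=0$, and $b=1/p$ with probability $p$ and $b=0$ otherwise. Assumption (R) holds with $q=p$. By (5), $\Delta\sim s/(\log_kn)^2$, so $\tau=\sqrt s$.

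A closed walk with $R$ distinct edges contributes $(kp)^{-n/2}p^R$ to $c_n$. There are $(2\sqrt k)^nn^{O(1)}$ closed walks, and $E_+=2/\sqrt p$. Hence $\mathbb E[e^{-s\nu_nX_n}]=c_nE_+^{-n}n^{O(1)}$. By (10),

$$-\frac1{\nu_n}\ln\mathbb E\big[e^{-s\nu_nX_n}\big]\to G(s),\qquad\text{where }G\Big(\frac{\theta^2}{\sin^2\theta}\Big)=\theta^2.$$

The function $G$ is smooth on $(\pi^2/4,\infty)$. Its derivative $G'(s)=\sin^2\theta/(1-\theta\cot\theta)$ decreases strictly from $1$ to $0$.

Choose $s$ with $G'(s)=x$. Markov's inequality gives

$$\mathbb P[X_n\le x]\le\exp\big[-\nu_n\big(G(s)-sx+o(1)\big)\big].$$

For $s'>s$, tilt the law of the walk by $e^{-s'\nu_nX_n}$. Since $G$ is differentiable at $s'$, under the tilted law $X_n\to G'(s')<x$ in probability. Undoing the tilt gives

$$\mathbb P[X_n\le x]\ge\exp\big[-\nu_n\big(G(s')-s'G'(s')+o(1)\big)\big].$$

Let $s'\downarrow s$. The identity $G(s)-sG'(s)=\theta^3/(\theta-\tan\theta)$ then gives (11). ∎

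## References

[1] P. W. Anderson, Phys. Rev. **109**, 1492 (1958).

[2] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[3] R. Abou-Chacra, D. J. Thouless and P. W. Anderson, J. Phys. C **6**, 1734 (1973).

[4] A. Klein, Adv. Math. **133**, 163 (1998).

[5] M. Aizenman and S. Warzel, EPL **96**, 37004 (2011).

[6] R. Drogin and C. K. Smart, *The regular tree Anderson model at low disorder*, arXiv:2511.10564.

[7] V. Acosta and A. Klein, J. Stat. Phys. **69**, 277 (1992).

[8] Y. Kim and A. B. Harris, Phys. Rev. B **31**, 7393 (1985).

[9] G. Biroli, G. Semerjian and M. Tarzia, *Anderson model on Bethe lattices: density of states, localization properties and isolated eigenvalue*, arXiv:1005.0342.

[10] V. Bapst and G. Semerjian, *Lifshitz tails on the Bethe lattice: a combinatorial approach*, arXiv:1104.5637.

[11] F. Hoecker-Escuti and C. Schumacher, *The Anderson model on the Bethe lattice: Lifshitz tails*; see C. Schumacher, Habilitationsschrift, TU Dortmund, Preprint 2020-01.

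[12] C. An and M. Pan, *Return probability for the switch–walk–switch lamplighter walk on a regular tree*, arXiv:2605.21744.

[13] J. D. Miller and B. Derrida, *Weak-disorder expansion for the Anderson model on a tree*, J. Stat. Phys. **75**, 357 (1994).

[14] I. Benjamini, R. Izkovsky and H. Kesten, Electron. J. Probab. **12**, 591 (2007).

[15] M. van den Berg, E. Bolthausen and F. den Hollander, Ann. of Math. **153**, 355 (2001).

[16] U. Rösler, Stochastic Process. Appl. **42**, 195 (1992).

[17] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[18] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
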